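# Rank, numerical rank and structural rank agree asymptotically for equispaced rays in cross-borehole tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two cross-borehole matrices used by Scolnik, Echebest and Guardarucci (2008) have orders 144 and 900 and ranks 125 and 805. We ask whether the rank of such matrices is governed by their zero pattern, or whether the regular spacing of the rays causes substantial further cancellation. We consider pixels or blobs on a grid of step $1/n$, and unperturbed rays whose intercepts and slopes are equispaced with steps of order $1/n$. Pixels and rays range over fixed bounded regions with boundaries of measure zero. We prove that the rank and the structural rank differ by $o(n^2)$. Moreover, for large $n$, all but $\varepsilon n^2$ of the nonzero singular values exceed $c(\varepsilon)n^{-1/2}$. For $n$ equispaced sources, $n$ equispaced receivers and $n\times n$ pixels, the rank is $\frac{11}{12}n^2+o(n^2)$. Up to $o(n^2)$ dimensions, the null space then consists of images supported in two parabolic caps.

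*Keywords:* rank-deficient problems; structural rank; singular values; minimum norm solution; cross-borehole tomography; aliasing

## 1. Introduction

In cross-borehole tomography the region between two vertical boreholes is divided into pixels, and a straight ray joins each source in one borehole to each receiver in the other. The image $f$ is sought as a least-squares solution of $Af=b$, where $A_{rv}$ is the length of the ray $r$ inside the pixel $v$. Methods that converge to the minimum norm solution, such as the incomplete oblique projections (IOP) method started from zero, lose the component of the image in the null space $N(A)$. This loss motivates the regularized model of Scolnik et al. (2008).

Table 1 of that paper gives rank 125 for 144 rays and $12\times12$ pixels, and rank 805 for 900 rays and $30\times30$ pixels. The authors attribute the deficiency to the restricted angles. They also recall a result of Koltracht et al. (1990), which we know through their account, that null images show vertical stripes. The images that are constant on each of the $n$ columns and have zero sum are indeed null. They give only 11 and 29 dimensions, however, while the reported nullities are 19 and 95. What law lies behind these numbers?

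An upper bound for the rank is the *structural rank*, the largest number of nonzero entries no two of which share a row or a column. It is attained when the nonzero entries are algebraically independent (Edmonds, 1967). Asymptotic rank formulas are also known for sparse random matrices (Bordenave et al., 2011; Coja-Oghlan et al., 2023). Neither theory applies to equispaced rays, where nothing is random and the entries satisfy exact identities, as the stripes show.

Within tomography, exact ranks are known for projections along a few lattice directions (Petra and Schnörr, 2014). Jørgensen et al. (2013) studied rank and conditioning numerically for many views. Stefanov (2020) and Monard and Stefanov (2021) described the aliasing of sampled ray transforms by semiclassical Fourier integral operators. We know of no published determination of the leading term of the rank for the cross-borehole geometry.

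In this paper we prove that, for rays equispaced in intercept and slope, cancellation costs only $o(n^2)$ dimensions. The same holds for approximate cancellation, in the sense of singular values of size $o(n^{-1/2})$. This is Theorem 1. It needs no perturbation of the rays and no arithmetic condition on the steps. It reduces the asymptotic rank to a covering problem in the plane, which we solve for the square cross-borehole geometry. The answer is $11/12$ of the number of pixels.

Section 2 defines the matrices and Section 3 the covering problem. Section 4 contains the main theorem and its proof. Section 5 applies it to the cross-borehole problem and to the minimum norm solution.

## 2. Projection matrices

We write $|F|$ for Lebesgue measure, $1_F$ for an indicator function, and $e(t)=e^{2\pi\mathrm it}$. The structural rank of $A$ is $\operatorname{sprank}A$, and $\operatorname{rank}_tA$ is the number of singular values larger than $t$. A pixel is identified with its centre $v=(x,y)$, and the line $y=a+\delta x$ with $r=(a,\delta)$.

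**Definition 1.** A *regular geometry* is given by bounded open sets $\Omega,\Gamma\subset\mathbb R^2$ with boundaries of measure zero, and by steps $q_1,q_2>0$. The pixels $\Omega_n$ are the points of a translate of $n^{-1}\mathbb Z^2$ that lie in $\Omega$. The rays $\Gamma_n$ are the points of a translate of $n^{-1}(q_1\mathbb Z\times q_2\mathbb Z)$ that lie in $\Gamma$. We put $\rho=1/(q_1q_2)$.

The translates may depend arbitrarily on $n$. The steps may also depend on $n$, provided they converge to $q_1,q_2$; this affects only $o(1)$ terms below. The matrices we study are

$$(A_n)_{rv}=n^{-1}H\big(n(a+\delta x-y),\delta\big),\qquad r\in\Gamma_n,\ v\in\Omega_n. \tag{1}$$

Let $\hat H(\eta,\delta)=\int H(t,\delta)e(-\eta t)\,dt$.

**Definition 2.** The profile $H$ is *admissible* if there is a number $p$ such that, for every compact set $D$ of nonzero slopes:

(a) $H$ is continuous and compactly supported on $\mathbb R\times D$;

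(b) $\eta^p|\hat H(\eta,\delta)|$ is bounded for $\eta\ge1$ and $\delta\in D$;

(c) for each $\delta\in D$, the upper density of $\{\eta\ge1:\eta^p|\hat H(\eta,\delta)|<\varepsilon\}$ tends to zero with $\varepsilon$.

**Remark 1.** The usual *pixel model*, whose entries are intersection lengths, has
$$\hat H(\eta,\delta)=\sqrt{1+\delta^2}\;\frac{\sin(\pi\eta)\sin(\pi\eta\delta)}{\pi^2\eta^2\delta}.$$
It is admissible with $p=2$. The Fourier transform of a Kaiser–Bessel blob of order $k$ is a multiple of $J_{k+1}(\zeta)/\zeta^{k+1}$, where $\zeta^2=C_1\eta^2(1+\delta^2)-C_2$ (Lewitt, 1990). By the cosine asymptotics of $J_{k+1}$, its profile is admissible with $p=k+3/2$.

## 3. The covering problem

We parametrize the incident pairs $(r,v)$ by
$$\mathcal I=\{(a,\delta,x):(a,\delta)\in\Gamma,\ (x,a+\delta x)\in\Omega\}.$$
The following are continuous versions of the vertex covers and matchings in König's theorem.

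**Definition 3.** A *cover* is a pair of measurable functions $\varphi:\Omega\to[0,1]$ and $\psi:\Gamma\to[0,1]$ with $\varphi(v)+\psi(r)\ge1$ almost everywhere on $\mathcal I$. We put
$$\nu(\Omega,\Gamma)=\inf_{\text{covers}}\Big(\int_\Omega\varphi+\rho\int_\Gamma\psi\Big). \tag{2}$$
A *flow* is a positive measure on $\mathcal I$ whose pixel marginal is at most $dx\,dy$ and whose ray marginal is at most $\rho\,da\,d\delta$.

**Remark 2.** Deleting the rays with $|\delta|\le\delta_0$ changes $\nu$ by $O(\delta_0)$ and $n^{-2}\operatorname{sprank}A_n$ by $O(\delta_0)+o(1)$. It increases no singular value. In the proofs of Lemma 1(ii) and Theorem 1 we may therefore assume that the slopes in $\Gamma$ are bounded away from zero.

**Lemma 1.** (i) *Every flow has mass at most $\nu$.* (ii) *If $H$ is admissible, then $\limsup n^{-2}\operatorname{sprank}A_n\le\nu$.*

*Proof.* (i) Let $(\varphi,\psi)$ be a cover. Take an incident pair $(r,v)$ such that $v$ is a Lebesgue point of $\varphi$ and $r$ is a Lebesgue point of $\psi$. Consider the uniform probability on a cube of side $\varepsilon$ about this pair in $\mathcal I$. Its two marginals have densities $O(\varepsilon^{-2})$ on discs of radius $O(\varepsilon)$ about $v$ and $r$. Averaging the covering inequality and letting $\varepsilon\to0$ gives $\varphi(v)+\psi(r)\ge1$. A flow gives no mass to the remaining pairs, so integration proves (i).

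(ii) Put mass $n^{-2}$ on each pair $(r,v)$ of a largest set of nonzero entries in distinct rows and columns. These pairs satisfy $a+\delta x-y=O(1/n)$. Every weak limit of these measures is therefore a flow, and (i) applies. ∎

## 4. Convergence of the normalized rank

**Theorem 1.** *Consider a regular geometry and an admissible profile, and let $\nu=\nu(\Omega,\Gamma)$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$(\nu-\varepsilon)n^2\le\operatorname{rank}_{c/\sqrt n}A_n\le\operatorname{rank}A_n\le\operatorname{sprank}A_n\le(\nu+\varepsilon)n^2. \tag{3}$$

In the pixel model the squared Frobenius norm of $A_n$ is $O(n)$, so the order $n^{-1/2}$ cannot be raised when $\nu>0$.

Only the first inequality remains to be proved. We pass to a limit operator and split it into bands of vertical frequency. The phase of any band can be changed without changing the singular values, and this forces each band separately to vanish between the left and right null spaces. The high bands connect incident pixels and rays so evenly that the supports of the two null spaces cannot be incident. This will produce a cover.

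### 4.1. The limit operator

Fix a free ultrafilter on the integers $n$. Give the operators on $\ell^2(\Omega_n)\oplus\ell^2(\Gamma_n)$ the trace $n^{-2}\operatorname{Tr}$ and the corresponding norms $\|\cdot\|_k$. The operator norm is $\|\cdot\|$. Let $\mathcal M$ be the algebra of norm-bounded sequences of operators, modulo those whose $\|\cdot\|_2$ norm tends to zero along the ultrafilter.

We use Hölder's inequality for traces and the following standard facts (see Sinclair and Smith, 2008).

- $\mathcal M$ is a von Neumann algebra with a faithful normal finite trace $\tau$. Its norm balls are closed in $L^2(\mathcal M)$.
- Every von Neumann subalgebra $\mathcal N$ is the range of a positive, trace-preserving conditional expectation.
- An element $B\in L^2(\mathcal N)$ is a closed operator affiliated with $\mathcal N$. Its left and right support projections lie in $\mathcal N$ and have the same trace, which we denote by $\operatorname{rk}B$.

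The distribution of singular values is weakly continuous for $\|\cdot\|_2$, uniformly in $n$. This follows by applying to $B+B^*$ the bound $\|(\zeta-S)^{-1}-(\zeta-T)^{-1}\|_2\le\|S-T\|_2/|\operatorname{Im}\zeta|^2$, valid for self-adjoint $S,T$.

Let $e_X,e_Y\in\mathcal M$ be the projections on pixels and on rays. Only $o(n^2)$ lattice points are adjacent to a boundary. Hence the truncated lattice shifts become unitaries of $e_X\mathcal Me_X$ or $e_Y\mathcal Me_Y$. They commute with each other and with multiplication by continuous functions of position.

Write the horizontal and vertical pixel shifts as $e(\xi)$ and $e(\theta)$. Write the shifts in intercept and slope as $e(q_1\vartheta)$ and $e(q_2\beta)$. A nontrivial shift times a multiplication operator has trace zero. These operators therefore generate copies of $L^\infty(X)$ and $L^\infty(Y)$ on which $\tau$ is the Lebesgue integral, where
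$$X=\{(\theta,x,\xi,y):(x,y)\in\Omega,\ \theta,\xi\in[0,1)\},$$
$$Y=\{(\vartheta,\beta,\delta,a):(a,\delta)\in\Gamma,\ \vartheta\in[0,1/q_1),\ \beta\in[0,1/q_2)\}.$$

On $E=\mathcal I\times\mathbb R$ we use the measure $d\mu=\rho\,da\,d\delta\,dx\,d\eta$ and the maps
$$\pi_X=(\eta\bmod1,\ x,\ \eta\delta\bmod1,\ a+\delta x),\qquad \pi_Y=(\eta\bmod q_1^{-1},\ \eta x\bmod q_2^{-1},\ \delta,\ a).$$
This is the canonical relation of the ray transform with its frequencies folded by sampling, as in Stefanov (2020).

A *branch* $E_\gamma$, with $\gamma=(m,l,i,j)\in\mathbb Z^4$, is the part of $E$ on which
$$\lfloor\eta\rfloor=m,\qquad\lfloor q_1\eta\rfloor=l,\qquad\lfloor\eta\delta\rfloor=i,\qquad\lfloor q_2\eta x\rfloor=j.$$
On a branch, away from $\eta=0$, both maps are injective with Jacobian $|\eta|$. They are related by $\pi_Y=\gamma\circ\pi_X$, where we also write $\gamma$ for the measure-preserving rational map
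$$\gamma(\theta,x,\xi,y)=\Big(\theta+s,\ \ \eta x-\frac j{q_2},\ \ \frac{\xi+i}{\eta},\ \ y-x\,\frac{\xi+i}{\eta}\Big),\qquad\eta=\theta+m. \tag{4}$$
Here $s=m-l/q_1$, which is bounded over all nonempty branches.

A *kernel* is a continuous function $F(a,\delta,x,t)$ that is uniformly $O((1+t^2)^{-1})$. Its *symbol* is its Fourier transform $\hat F$ in $t$. We put
$$K_n(F)_{rv}=n^{-1/2}F\big(a,\delta,x,n(a+\delta x-y)\big).$$

**Lemma 2.** *There is a linear isometry $K:L^2(E,\mu)\to e_YL^2(\mathcal M)e_X$ such that $K(\hat F)$ is represented by the sequence $K_n(F)$ for every kernel $F$. It satisfies*
$$g\,K(\sigma)\,g'=K\big((g\circ\pi_Y)\,\sigma\,(g'\circ\pi_X)\big),\qquad g\in L^\infty(Y),\ g'\in L^\infty(X). \tag{5}$$
*Moreover, $u_\gamma=K\big((|\eta|/\rho)^{1/2}1_{E_\gamma}\big)$ satisfies $u_\gamma^*u_\gamma=1_{\pi_X(E_\gamma)}$ and $u_\gamma u_\gamma^*=1_{\pi_Y(E_\gamma)}$.*

*Proof. Step 1.* We show that
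$$\|K_n(F)\|_2^2\to\int_E|\hat F|^2\,d\mu. \tag{6}$$
The terms with $|t|>T$ contribute $O(T^{-3})$, so we may assume that $F$ has compact support in $t$. The condition $v\in\Omega$ can then be replaced by $(x,a+\delta x)\in\Omega$, with error $o(1)$.

Summing $|F|^2$ over $y$ gives a continuous function of $(a,\delta,x)$ and of $n(a+\delta x)$ modulo 1, up to a translation of the last variable. Approximate it by trigonometric polynomials in that variable. For a mode $k\ne0$, the sum over $\delta$ is a geometric progression of ratio $e(kq_2x)$ with a slowly varying weight. The ratio equals 1 for only finitely many $x$, so this mode averages to zero. The zero mode gives a Riemann sum for $\rho\int_{\mathcal I}\int|F|^2dt$. Plancherel's identity gives (6).

*Step 2.* Let $\hat F=\chi(\eta)$ be smooth with $|\chi|\le1$. Suppose it is supported in a closed interval $\Delta\not\ni0$ of length less than $\min(1,1/q_1)$. Let $I,J$ be intervals with $|J|\max_\Delta|\eta|\le1/2$. We claim that
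$$\|1_J(\delta)K_n(F)1_I(x)\|^2\le\frac1{q_1}\Big(|I|+\frac1{q_2\min_\Delta|\eta|}\Big)+o(1). \tag{7}$$
For $f$ supported in $x\in I$, put $f_x(\eta)=\sum_yf(x,y)e(-n\eta y)$. Parseval's identity, applied to the whole lattice of intercepts, gives
$$\sum_a|K_n(F)f(a,\delta)|^2\le\frac1{nq_1}\int_\Delta\Big|\sum_xe(n\eta\delta x)f_x(\eta)\Big|^2d\eta.$$
The large sieve inequality (Montgomery and Vaughan, 1973) states that
$$\sum_h\Big|\sum_{k=1}^Mc_ke(kt_h)\Big|^2\le(M+d^{-1})\sum_k|c_k|^2$$
when the points $t_h$ are $d$-separated modulo 1. Apply it to the points $\eta\delta$ with $\delta\in J$, taking $d=|\eta|q_2/n$ and $M\le n|I|+1$. Since $\int_\Delta|f_x|^2\le\sum_y|f(x,y)|^2$, we obtain (7).

*Step 3.* Consider symbols $g(a,\delta)\chi(\eta)g'(x)$, with $g,g'$ continuous and $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. By (7) and finite partitions, they give norm-bounded sequences. Their span is dense in $L^2(E)$. Thus (6) defines the isometry $K$, and shows that every sequence $K_n(F)$ represents $K(\hat F)$.

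With suitable orientations, the four shifts translate $t$ by $\delta$, $1$, $q_1$ and $q_2x$. They therefore multiply the symbol by $e(\eta\delta)$, $e(\eta)$, $e(q_1\eta)$ and $e(q_2\eta x)$. Truncation affects $o(n^2)$ rows or columns, each of bounded Euclidean norm. A continuous function of $v$ acts, up to $o(1)$, as the same function of $(x,a+\delta x)$. This proves (5) for the generators. It extends to $L^\infty$ by bounded convergence, since $\pi_X$ and $\pi_Y$ pull null sets back to null sets.

*Step 4.* Cut $E_\gamma\cap\{|\eta|>\varepsilon\}$ into pieces by restricting $\eta,x,\delta$ to short intervals $\Delta,I,J$, with $\lfloor\eta\rfloor=m$ and $\lfloor q_1\eta\rfloor=l$ on $\Delta$. For $\eta\in\Delta$, the pair $(\eta,x)$ is a function of $\pi_X$, and $(\eta,\delta)$ is a function of $\pi_Y$. By (5), each piece of $u_\gamma$ has the form $gK(1_\Delta)g'$, with
$$|g|\le1_J(\delta),\qquad|g'|^2\le\rho^{-1}\max_\Delta|\eta|\,1_I(x).$$
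The bound (7) passes to $\chi=1_\Delta$ by $L^2$ approximation. The squared norm of the piece is thus at most
$$q_2|I|\max_\Delta|\eta|+\max_\Delta|\eta|\big/\min_\Delta|\eta|.$$
The pieces have orthogonal left supports and orthogonal right supports, because $\pi_X$ and $\pi_Y$ are injective on $E_\gamma$. Refining the partition and then letting $\varepsilon\to0$ gives $\|u_\gamma\|\le1$.

Hence $u_\gamma^*u_\gamma\le1_{\pi_X(E_\gamma)}$. Both sides have trace $\int_{E_\gamma}|\eta|\,d\mu/\rho$, so they are equal. The same argument applies to $u_\gamma u_\gamma^*$. ∎

The limit operator is $A=K(\hat H)$. It is represented by the sequence $\sqrt n\,A_n$.

### 4.2. Properties of the frequency bands

The first three components of (4) do not involve $y$. They define a map of the form
$$g(\theta,x,\xi)=\big(\theta+t,\ \kappa(\theta)x+c(\theta),\ \xi/\kappa(\theta)+d(\theta)\big), \tag{8}$$
where $t$ is a constant and $\kappa\not\equiv0$, $c$, $d$ are real rational functions. These maps form a group. We call $\kappa$ the *multiplier* of $g$.

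A bounded Borel function $h$ on $\mathbb R^3$ acts on $X$ and on $Y$ through their first three coordinates. We say that an operator $T$, from one of these spaces to the same or the other one, has *type* $g$ if $hT=T(h\circ g)$ for all $h$. By (5), $u_\gamma$ has type $\gamma$. Types compose under products and are inverted by adjoints.

**Remark 3.** If $T$ maps a space to itself and has type $g\ne\mathrm{id}$, then $\tau(T)=0$. Indeed, the fixed points of the rational map $g$ form a null set. Almost all other points can be partitioned into countably many sets $F$ with $F\cap g^{-1}F=\emptyset$, and for these $1_FT1_F=0$. The same definition and argument apply with all four coordinates.

Let $\mathcal D_X\subset e_X\mathcal Me_X$ and $\mathcal D_Y\subset e_Y\mathcal Me_Y$ be the von Neumann algebras of operators of type id. Let $\mathcal N$ be generated by them and by the $u_\gamma$. A *word* is a finite product of these generators and their adjoints. The span of the words is dense in $L^2(\mathcal N)$.

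If $\sigma(\eta,\delta)$ is bounded and vanishes outside a compact set of nonzero $\eta$, then (5) gives a finite sum
$$K(\sigma)=\sum_\gamma u_\gamma\sigma_\gamma,\qquad\sigma_\gamma=\Big(\frac{\rho}{|\eta|}\Big)^{1/2}\sigma\Big(\eta,\frac{\xi+i}\eta\Big),\quad\eta=\theta+m. \tag{9}$$
Each $\sigma_\gamma$ is a function of $(\theta,\xi)$, so it commutes with $\mathcal D_X$. It also follows from (9) that $A\in L^2(\mathcal N)$.

The points of $\mathbb Z\cup q_1^{-1}\mathbb Z$ cut $[1,\infty)$ into intervals $\Delta$, which we call *bands*. The numbers $m,l,s$ are constant on a band. We put
$$V_\Delta=K(m^p\hat H1_\Delta)=\sum_{i,j}V_{ij},$$
where $V_{ij}$ is the term of (9) belonging to the branch $\gamma_{ij}=(m,l,i,j)$. Each index takes $O(m)$ values. On a branch with $\eta$ fixed, $x$ and $\delta$ lie in intervals of length $O(1/m)$. Definition 2(b) therefore gives
$$\|V_{ij}\|\le Cm^{-1/2},\qquad\|V_{ij}\|_2\le Cm^{-1}. \tag{10}$$

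The second half of the next proof adapts a classical observation: if a matrix has maximal rank in a linear space of matrices, every member of that space maps its null space into its range (Flanders, 1962). A related argument for von Neumann algebras appears in Mai et al. (2017).

**Lemma 3.** *Let $W\in\mathcal D_X$ be a projection and let $B=AW$. Let $\Pi\le e_X$ and $Q\le e_Y$ be the projections on the null spaces of $B$ and $B^*$. Then $QV_\Delta W\Pi=0$ for every band $\Delta$.*

*Proof.* Let $\omega(\eta)$ be a Borel function of modulus one. We first show that $K(\omega\sigma)W$ and $K(\sigma)W$ have the same distribution of singular values, for $\sigma$ as in (9).

Expand $\tau\big((WK(\sigma)^*K(\sigma)W)^k\big)$ into traces of words. By (4), the multiplier of each word has the form $\prod_h(\theta+t_h)^{\epsilon_h}$. There is one factor with $\epsilon_h=1$ for each $u_\gamma$, and one with $\epsilon_h=-1$ for each $u_\gamma^*$.

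Replacing $\sigma$ by $\omega\sigma$ replaces $u_\gamma$ by $u_\gamma\,\omega(\theta+m)$. Move these new factors to the right end of the word, using the types. The word is then multiplied by $\prod_h\omega(\theta+t_h)^{\epsilon_h}$, with the same $t_h$ and $\epsilon_h$. If its type is not id, its trace is zero both before and after the change. If its type is id, then $\prod_h(\theta+t_h)^{\epsilon_h}\equiv1$. The $t_h$ then cancel in pairs, and the new factor equals 1.

Thus all moments agree, and so do the distributions. By $L^2$ approximation, the same holds for $\sigma=\hat H$.

Now take $\omega=e(\alpha)$ on $\Delta$ and $\omega=1$ elsewhere. The operator
$$B_\alpha=B+(e(\alpha)-1)m^{-p}V_\Delta W$$
has a null projection $\Pi_\alpha$ with $\tau(\Pi_\alpha)=\tau(\Pi)$. Since $\|B\Pi_\alpha\|_2=O(\alpha)$, we have for each $\varepsilon>0$
$$\|(e_X-\Pi)\Pi_\alpha\|_2^2\le O(\alpha^2/\varepsilon^2)+\tau\big(1_{(0,\varepsilon]}(|B|)\big).$$
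The left side therefore tends to zero with $\alpha$. Equality of the traces gives
$$\|\Pi_\alpha-\Pi\|_2^2=2\|(e_X-\Pi)\Pi_\alpha\|_2^2\to0.$$
Finally, $QB=0$ and $B_\alpha\Pi_\alpha=0$ imply $QV_\Delta W\Pi_\alpha=0$ for $0<\alpha<1$. Let $\alpha\to0$. ∎

**Lemma 4.** *The norms $\|V_\Delta\|_4$ are bounded uniformly in $\Delta$.*

*Proof.* Different values of $i$ give orthogonal left supports, and different values of $j$ give orthogonal right supports. Hence
$$\|V_\Delta\|_4^4=\sum_{i,i',j,j'}\tau\big(V_{ij}^*V_{ij'}V_{i'j'}^*V_{i'j}\big).$$
We use types in all four coordinates. By (4), the map $\gamma_{ij}^{-1}\gamma_{ij'}\gamma_{i'j'}^{-1}\gamma_{i'j}$ fixes $\theta,x,\xi$ and adds $(i'-i)(j'-j)/(q_2\eta^2)$ to $y$. By Remark 3, only the $O(m^3)$ terms with $i=i'$ or $j=j'$ remain. Each is $O(m^{-3})$ by (10). ∎

Hölder's inequality now gives, uniformly in $\Delta$,
$$|\tau(V_\Delta^*SV_\Delta T)|\le C\min\big(\|S\|\,\|T\|_2,\ \|S\|_2\,\|T\|\big). \tag{11}$$

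**Lemma 5.** *Let $P\le e_X$ and $Q\le e_Y$ be projections in $\mathcal N$ with $QV_\Delta P=0$ for all bands. Let $W$ and $Z$ be the supports of their conditional expectations on $\mathcal D_X$ and $\mathcal D_Y$. Then $\|ZV_\Delta W\|_2\to0$ as $m\to\infty$.*

*Proof.* Let $T$ be a word on $X$ of type $g^{-1}$, and let $S$ be a word on $Y$ of type $g'$, where $g,g'$ are not both id. We claim that
$$\tau(V_\Delta^*SV_\Delta T)\to0. \tag{12}$$
Write $g$ and $g'$ as in (8), with data $(t,\kappa,c,d)$ and $(t',\kappa',c',d')$; primes do not denote derivatives. The map $g$ is a composition of maps $\gamma_1^{-1}\gamma_2$, and $g'$ is a composition of maps $\gamma_1\gamma_2^{-1}$. By (4),
$$\kappa(\infty)=\kappa'(\infty)=1,\qquad c(\infty)=0,\qquad d'(\infty)=0, \tag{13}$$
since these properties hold for the factors and are preserved by composition.

The term $\tau(V_{ij}^*SV_{i'j'}T)$ vanishes unless $\gamma_{ij}g=g'\gamma_{i'j'}$. Suppose that this identity holds, and write $\eta=\theta+m$. Comparing first components and coefficients of $x$ gives
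$$t'=t,\qquad(\eta+t)\kappa(\theta)=\eta\,\kappa'(\theta+s).$$
For large $m$ we may evaluate at $\theta=-m$, because $s$ is bounded. This gives $t=0$, and then $\kappa'(\theta+s)=\kappa(\theta)$. The remaining conditions are
$$\eta\,c(\theta)-c'(\theta+s)=\frac{j-j'\kappa(\theta)}{q_2},\qquad\eta\,d'(\theta+s)-d(\theta)=i-\frac{i'}{\kappa(\theta)}. \tag{14}$$

If $\kappa$ is not constant, (14) determines $i,i',j,j'$. At most one term is then nonzero, and it is $O(m^{-2})$ by (10).

Otherwise $\kappa\equiv1$. If $c\not\equiv0$, then by (13) it has a complex pole $\theta_0$. The leading Laurent coefficient of $\eta c$ at that pole is a fixed nonzero multiple of $\theta_0+m$. By (14), it must equal the leading coefficient of $c'$ at one of its finitely many poles. This is impossible for large $m$. The same argument, with $d$ in place of $c'$, excludes $d'\not\equiv0$.

There remains the case $c=d'=0$. By (14), $g$ translates $\xi$ by an integer and $g'$ translates $\beta$ by a multiple of $1/q_2$. One of these translations is nonzero, so it moves the range of its coordinate off itself. Then $T=0$ or $S=0$. This proves (12).

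Let $P_0,Q_0$ be the two conditional expectations. By Remark 3, conditional expectation annihilates the words of type different from id, and it fixes the others. Thus $P-P_0$ and $Q-Q_0$ are $L^2$ limits of combinations of words of type different from id. In $\tau(V_\Delta^*QV_\Delta P)=0$, approximate first $P$ and then $Q$, controlling the errors by (11). From (12) we obtain
$$\tau(V_\Delta^*Q_0V_\Delta P_0)\to0.$$

Let $W_\varepsilon=1_{[\varepsilon,1]}(P_0)\le P_0/\varepsilon$, and define $Z_\varepsilon$ similarly. By positivity and (11),
$$\|ZV_\Delta W\|_2^2\le\varepsilon^{-2}\tau(V_\Delta^*Q_0V_\Delta P_0)+C\|W-W_\varepsilon\|_2+C\|Z-Z_\varepsilon\|_2.$$
Let $m\to\infty$ and then $\varepsilon\to0$. ∎

### 4.3. Proof of Theorem 1

We first prove that $\operatorname{rk}A\ge\nu$. Let $P\le e_X$ be the null projection of $A$, and let $W$ be the support of its conditional expectation on $\mathcal D_X$. Let $Q\le e_Y$ be the null projection of $(AW)^*$, and let $Z$ be the support of its conditional expectation on $\mathcal D_Y$.

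Since $\tau((e_X-W)P)=0$, we have $P\le W$, and likewise $Q\le Z$. The null projection of $AW$ is therefore $P+e_X-W$. Lemma 3 gives $QV_\Delta P=0$, and Lemma 5 gives
$$\|ZV_\Delta W\|_2\to0. \tag{15}$$
Computing $\operatorname{rk}(AW)$ on both sides gives $\tau(W)-\tau(P)=\tau(e_Y-Q)$. Hence
$$\operatorname{rk}A=\tau(e_X-P)\ge\tau(e_X-W)+\tau(e_Y-Z).$$

Let $w$ and $z$ be the conditional expectations of $W$ and $Z$ on $L^\infty(X)$ and $L^\infty(Y)$. They take values in $[0,1]$. Let $\bar w(x,y)$ be the average of $w$ over $(\theta,\xi)$, and let $\bar z(a,\delta)$ be the average of $z$ over $(\vartheta,\beta)$. The last inequality becomes
$$\operatorname{rk}A\ge\int_\Omega(1-\bar w)+\rho\int_\Gamma(1-\bar z). \tag{16}$$
We will show that $(1-\bar w,1-\bar z)$ is a cover.

Fix a term $V_{ij}=u_\gamma\sigma_\gamma$ of $V_\Delta$, and put $Z'=u_\gamma^*Zu_\gamma$. This is a positive contraction in $\mathcal D_X$. By Lemma 2, its conditional expectation on $L^\infty(X)$ equals $z\circ\gamma$ on $\pi_X(E_\gamma)$. We have
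$$Z'+W-e_X\le Z'-(e_X-W)Z'(e_X-W)=Z'W+WZ'(e_X-W)=:G.$$
Since $\sigma_\gamma$ commutes with $W$ and $Z'$,
$$\|G\sigma_\gamma\|_2\le2\|Z'W\sigma_\gamma\|_2\le2\|ZV_{ij}W\|_2.$$
Put $\Phi=\max(w\circ\pi_X+z\circ\pi_Y-1,\,0)$. Taking conditional expectations on $L^\infty(X)$ and changing variables, we get
$$\int_{E_\gamma}\Phi^2m^{2p}|\hat H|^2\,d\mu\le4\|ZV_{ij}W\|_2^2.$$

The operators $ZV_{ij}W$ have distinct types, so they are orthogonal. Sum over $i,j$, apply (15), and average over the bands, of which each unit interval contains a bounded number. This yields
$$\frac1T\int_{1<\eta<T}\Phi^2\eta^{2p}|\hat H|^2\,d\mu\to0\qquad(T\to\infty).$$
Since $0\le\Phi\le1$, Definition 2(c) and Fatou's lemma allow us to remove the weight:
$$\frac1T\int_{1<\eta<T}\Phi^2\,d\mu\to0. \tag{17}$$

Next we claim that, in $L^1(\mathcal I)$,
$$\frac1T\int_1^Tw\circ\pi_X\,d\eta\to\bar w(x,a+\delta x),\qquad\frac1T\int_1^Tz\circ\pi_Y\,d\eta\to\bar z(a,\delta). \tag{18}$$
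For $\eta\in[m,m+1]$, each point of $X$ or $Y$ has $O(m)$ preimages, and the Jacobian is at least $m$. The averaging operators in (18) are therefore uniformly bounded in $L^1$, and it suffices to test them on trigonometric polynomials in the frequency variables. A nonconstant mode pulls back to $e(\eta(k+k'\delta))$ or $e(\eta(kq_1+k'q_2x))$. These have mean zero in $\eta$ for almost all $\delta$ and $x$, which proves (18).

By (17), (18) and Jensen's inequality, $\bar w+\bar z\le1$ almost everywhere on $\mathcal I$. Thus we have a cover, and (16) gives $\operatorname{rk}A\ge\nu$. This holds for every free ultrafilter.

Suppose now that the first inequality in (3) fails for some $\varepsilon$. Then there are $n_k\to\infty$ such that $\sqrt{n_k}A_{n_k}$ has fewer than $(\nu-\varepsilon)n_k^2$ singular values above $1/k$. Choose an ultrafilter supported on this sequence. Weak convergence of the singular value distributions gives $\tau(1_{(t,\infty)}(|A|))\le\nu-\varepsilon$ for all $t>0$. This contradicts $\operatorname{rk}A\ge\nu$. The last inequality in (3) is Lemma 1(ii), and the other two hold for any matrix. ∎

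## 5. Application to geotomography

### 5.1. Test problems

Consider two boreholes of depth 1 at distance $L$. Sources and receivers are spaced $q/n$ apart along the whole depth, and all pairs are used. This is a regular geometry with $q_1=q$ and $q_2=q/L$. There are $N\sim Ln^2$ pixels, and the number of rays per pixel tends to $\lambda=1/(q^2L)$. The dimensions of the two geotomography matrices of Scolnik et al. (2008) correspond to $\lambda=1$.

Rescale the region to $0<x<1$, $|y|<1/2$. Describe a ray by its end heights $r=(a,b)\in(-\frac12,\frac12)^2$, so that its height at $x$ is $r[x]=(1-x)a+xb$. After division by $L$, the two measures in (2) become $dx\,dy$ and $\lambda\,da\,db$. We define the two caps
$$U=\Big\{(x,y):\ \tfrac12-|y|<\frac{x(1-x)}{2\lambda}\Big\}.$$

### 5.2. Results

**Theorem 2.** *In this geometry, for every admissible profile, (3) holds with*
$$\frac\nu L=1-\frac1{12\lambda}\quad\text{if }\lambda\ge1,\qquad\qquad\frac\nu L=\lambda\quad\text{if }\lambda\le\frac12.$$
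*In particular, $n$ equispaced sources, $n$ equispaced receivers and $n\times n$ pixels give rank $\frac{11}{12}n^2+o(n^2)$.*

*Proof.* By Theorem 1 and Lemma 1(i), it suffices to find a cover and a flow of equal value. For $0<t,x<1$, consider the following points and the rays tangent there to the parabolas of constant $t$:
$$y=\pm\big(\tfrac12-tx(1-x)\big),\qquad r=\pm\big(\tfrac12-tx^2,\ \tfrac12-t(1-x)^2\big). \tag{19}$$
Both parametrizations are injective, and
$$dx\,dy=x(1-x)\,dt\,dx,\qquad da\,db=2t\,x(1-x)\,dt\,dx.$$

*The cover.* Let $\lambda\ge1$ and $t_0=1/(2\lambda)$. A ray meets the upper cap exactly when $\sqrt{1/2-a}+\sqrt{1/2-b}<\sqrt{t_0}$. Thus $U$ and the set of rays meeting it both correspond to $t<t_0$ in (19). Their areas are $t_0/3$ and $t_0^2/3$. The pixels outside $U$, together with these rays, form a cover of value
$$1-\frac{t_0}3+\frac{\lambda t_0^2}3=1-\frac1{12\lambda}.$$
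For $\lambda\le1/2$ we take all the rays, which gives the value $\lambda$.

*The flow.* Put the measure $\min(1,2\lambda t)\,x(1-x)\,dt\,dx$ on the pairs (19). The pixels not listed in (19) satisfy $|y|\le h(x)$, where $h(x)=\frac12-x(1-x)$, and have area $2/3$. The rays not listed form the strictly convex lens $\Lambda$ bounded by the arcs $\pm\ell$, where
$$\ell(x)=\big(\tfrac12-x^2,\ \tfrac12-(1-x)^2\big).$$
We match these two sets by counting intersections of translated convex curves, a device from integral geometry (Santaló, 1976).

For $k\in\partial\Lambda$, put $r=\frac12(\pm\ell(x)+k)\in\Lambda$ and $y=r[x]$. The maximum of $k[x]$ on $\Lambda$ is $h(x)$, attained at $k=\ell(x)$. Hence, as $k$ and the sign vary, $y$ covers $[-h(x),h(x)]$ twice. Since $d\ell/dx=(-2x,\,2(1-x))$, the area element of $r$ is
$$da\,db=\tfrac14\big|\det(d\ell/dx,\,dk)\big|\,dx=|dy|\,dx.$$
Each $r\ne0$ arises at most twice, because the boundaries of two distinct translates of a strictly convex planar body have at most two common points. The measure $\frac12|dy|\,dx$ therefore has mass $2/3$, and both its marginals are at most Lebesgue measure.

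Multiply this measure by $\min(1,\lambda)$ and add it to the first one. The result is a flow of mass
$$\tfrac23\min(1,\lambda)+\tfrac13\int_0^1\min(1,2\lambda t)\,dt.$$
This equals the value of the cover in both cases. ∎

The values reported by Scolnik et al. (2008) compare with the theorem as follows. We assume that their transducers are equispaced; the leading term does not depend on the offsets. We have made no new computations.

| Pixels | Reported rank | $11n^2/12$ | Bound from stripes, $n^2-n+1$ |
|---|---|---|---|
| $12\times12$ | 125 | 132 | 133 |
| $30\times30$ | 805 | 825 | 871 |

The theorem also tells us where the minimum norm solution loses information.

**Corollary 1.** *Consider the pixel model with $\lambda\ge1$.*

(i) *The null images supported in $U$ form a subspace of codimension $o(N)$ in $N(A_n)$.*

(ii) *Let $f$ be a random image with $\mathbb E ff^T=I$, and let $f^\dagger$ be the minimum norm solution for the exact data $A_nf$. The expected squared error of $f^\dagger$ is $N/(12\lambda)+o(N)$ on $U$ and $o(N)$ outside $U$.*

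*Proof.* There are $N/(6\lambda)+o(N)$ pixels in $U$, and they are met by $N/(12\lambda)+o(N)$ rays. The null images supported there have dimension at least $N/(12\lambda)-o(N)$. Theorem 2 gives (i).

Let $\Pi$ and $\Pi_U$ be the orthogonal projectors on $N(A_n)$ and on this subspace. Then $f-f^\dagger=\Pi f$, and $\mathbb E(\Pi f)_v^2=\Pi_{vv}$. The trace of $\Pi$ is $N/(12\lambda)+o(N)$. The diagonal entries outside $U$ sum to at most $\operatorname{Tr}(\Pi-\Pi_U)=o(N)$. ∎

Finally, a narrow angular range does not by itself cause a proportional loss of rank.

**Corollary 2.** *Let $\Omega=(0,1)^2$, and let $\Gamma$ consist of all lines meeting $\Omega$ whose slope lies in a given bounded open interval of length at least $q_1q_2$. For every admissible profile, (3) holds with $\nu=1$.*

*Proof.* Let $\delta_0$ be the left end of the interval. Match $(x,y)$ with the line through it of slope $\delta_0+q_1q_2x$. This map is injective and satisfies $\rho\,da\,d\delta=dx\,dy$, so it gives a flow of mass 1. The cover $(\varphi,\psi)=(1,0)$ has the same value. ∎

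For $q_1=q_2=1$, the slopes $|\delta|<1/2$ already suffice, whereas the square cross-borehole geometry contains slopes up to $\pm1$. Its missing twelfth is due to the boreholes ending at the edges of the image.

## 6. Conclusions

For rays equispaced in intercept and slope, the zero pattern determines the leading term of both the rank and the numerical rank. That term is the same for pixels and for blobs. In the square cross-borehole pixel model, one twelfth of the unknowns is lost asymptotically. Almost all of this loss lies in two parabolic caps of depth one eighth, while the vertical stripes account for only $n-1$ dimensions.

The proof gives no rate for the $o(n^2)$ term and no explicit value of $c(\varepsilon)$. For $1/2<\lambda<1$, Theorem 1 applies, but we have not evaluated (2) in closed form. Rays equispaced in angle are not covered. The results concern the discrete model, and the proof uses arbitrarily high frequencies of its basis functions, so they do not imply stability of the continuous limited-angle problem.
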